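\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathbb{G}}

\begin{document}

\title{Existence of Probabilistic Controlled Invariant Sets for Linear Gaussian Systems with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a linear system with Gaussian noise and compact convex constraints has a nonempty $N$-step $\epsilon$-probabilistic controlled invariant set (PCIS). For $\epsilon>1/2$, two conditions are necessary. The optimal long-run failure rate must be at most $N^{-1}\log(1/\epsilon)$, and there must be a robust controlled invariant set (RCIS) for a disturbance ball of radius $\Phi^{-1}(\epsilon)$ standard deviations. We prove an approximate converse. If $1-\epsilon\le\min\{1/3,\,N/n,\,1/\log N\}$, where $n$ is the state dimension, the two conditions determine the largest noise level admitting a PCIS up to an absolute constant factor. For all $n$, $N$ and $\epsilon\ge2/3$, they determine it up to a factor $O(\sqrt{\log(n\log 4N)})$. No constant depends on the system matrices or on the constraints. When the rate condition holds with a margin, we also enclose the largest PCIS between an RCIS and a scaled translate of a second RCIS. Examples show that neither condition can be dropped, and that the usual construction from a confidence region can lose a factor of order $\sqrt{n/\log n}$.
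\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Work}
Controlled invariant sets are the standard safety certificates for constrained systems \cite{Bertsekas,Blanchini}. A robust controlled invariant set (RCIS) must withstand every possible disturbance, which no bounded set can do under nondegenerate Gaussian noise. Gao, Johansson and Xie \cite{Gao} studied a substitute. A set is an $N$-step $\epsilon$-probabilistic controlled invariant set (PCIS) if, from each of its points, some controller keeps the state in the same set for $N$ steps with probability at least $\epsilon$. This guarantee renews itself for as long as the state remains in the set.

The algorithms of \cite{Gao} repeatedly delete the states that fail this test, on a grid if the state space is continuous. Each deletion lowers the probabilities at the remaining states. The outcome can therefore be empty even for a system that almost never leaves its constraints. A recent application to safe learning takes a nonempty initial set as given \cite{Hashimoto}. This leads to the following question.
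\begin{center}
\emph{Which properties of a system decide whether it has a nonempty PCIS, and how much noise can a PCIS tolerate?}
\end{center}
We answer it, within the factors given in the abstract, for linear systems with Gaussian noise and convex constraints. There are three difficulties: (i) a failure rate is a long-run average, whereas a PCIS must work from its worst point; (ii) the system may have arbitrarily slow modes, so no mixing time is available; (iii) a typical noise vector has length $\sqrt n$, so treating it as a bounded disturbance is expensive.

\begin{table}[htbp]
\centering
\caption{Relation to earlier results}
\label{tab}
\begin{tabular}{c|c|c|c}
\hline
 & System & Property & Criterion\\ \hline
This paper & Linear Gaussian, convex constraints & $N$-step PCIS & Two-sided: failure rate and RCIS for a quantile ball\\ \hline
\cite{Gao} & Markov controlled process & PCIS & Fixed point of a set iteration\\ \hline
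\cite{Gleason} & Nonlinear, additive noise & $N$-step safety & Inner bound from a confidence region\\ \hline
\cite{Kofman,Hewing,Fiacchini} & Linear, no control input & Chance constraint at each time & Sufficient conditions\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest work. Dynamic programming gives the optimal safety probability over a finite horizon \cite{Abate}, and this probability is log-concave in our setting \cite{Vinod}. The usual link to robust control replaces the noise by a region of probability $\epsilon^{1/N}$ \cite{Gleason}. An RCIS for that region is a PCIS, but the region has diameter at least of order $\sqrt n$. Related constructions for chance constraints at individual times appear in \cite{Kofman,Hewing,Fiacchini}, and the set erosion of \cite{Liu} also uses a radius that grows as $\sqrt n$. Over an infinite horizon, probabilistic invariance is tied to the existence of an almost surely invariant subset \cite{Gao,Tkachev,Wu}. Such a subset cannot be bounded under nondegenerate Gaussian noise, which is why we consider finite $N$. Exit rates of diffusions are related to ergodic control in \cite{Arapostathis,Budhiraja}. We know of no earlier result that converts such a rate into a PCIS with system-independent losses.

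\subsection{Main Contributions and Organization}
The first contribution is an approximate converse to two simple necessary conditions (Theorem~\ref{thm:main}). A small failure rate, together with an RCIS for a ball of slightly enlarged radius, yields a PCIS at a reduced noise level. In one version the radius grows by $O(\sqrt{\log(n\log4N)})$ standard deviations. In the other, valid when $N/(1-\epsilon)\ge n$, the bounds do not contain the dimension.

The second contribution is a two-sided formula for the largest noise level at which a PCIS exists (Theorem~\ref{thm:threshold}). It is accurate to an absolute constant when $1-\epsilon\le\min\{1/3,N/n,1/\log N\}$. Both results allow arbitrary nonlinear controllers. They assume neither stability, controllability, symmetry of the constraints, nor nondegeneracy of the noise.

The proof uses several known ideas. Sharing the disturbance between superposed controllers is familiar from tube-based control \cite{Mayne}. Lemma~\ref{lem:transport} combines triangular transport \cite{Talagrand,BKM}, displacement convexity \cite{McCann} and Marton's concentration argument \cite{Marton}. Lemma~\ref{lem:restart} uses Ehrhard's inequality in the way Kwapie\'n \cite{Kwapien} used it to compare medians with means. The main new steps are a return to equilibrium at a cost independent of the dynamics (Lemma~\ref{lem:return}) and the passage from a bound in expectation to a guarantee that holds from every admitted state (Lemma~\ref{lem:restart}).

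Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:construction} constructs the PCIS. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. The lemmas of Section~\ref{sec:construction} are proved in the appendices.

\textbf{Notation.} The Euclidean norm is $|\cdot|$ and its closed unit ball is $\B$. Sums of sets are Minkowski sums. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi$ is the scalar Gaussian distribution function. Relative entropy is $\KL$, and $a_\pm=\max\{\pm a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We set $1/0=\infty$ and $1/\infty=0$.

\section{System Description and Preliminaries}\label{sec:prelim}
Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+\sigma Dw_k,\qquad x_k\in\R^n,\quad u_k\in\U,
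\end{equation}
with noise level $\sigma>0$ and safe set $\Q\subset\R^n$. The matrices $A$, $B$ and $D\in\R^{n\times n}$ are arbitrary. The following assumption holds throughout.

\begin{assumption}\label{ass}
The sets $\Q$ and $\U$ are nonempty, compact and convex. The vectors $w_k$ are independent with law $\gamma$ on $\R^n$.
\end{assumption}

A process $(x_k,u_k,v_k)$ is \emph{causal} if $(x_k,u_k)$ is a Borel function of $w_0,\dots,w_{k-1}$ and $v_k$ is a Borel function of $w_0,\dots,w_k$. The variable $v_k$ will be a correction subtracted from the noise.

\begin{lemma}[\cite{Abate,Vinod}]\label{lem:dp}
Let $\mathbb A_0,\dots,\mathbb A_L$ be closed convex sets. Put $V_L=\mathbf 1_{\mathbb A_L}$ and
\[
V_k(x)=\mathbf 1_{\mathbb A_k}(x)\max_{u\in\U}\E\,V_{k+1}(Ax+Bu+\sigma Dw).
\]
Each $V_k$ is upper semicontinuous and log-concave. The number $V_0(x)$ is the maximum of $\Pr\{x_k\in\mathbb A_k,\ 0\le k\le L\}$ over causal inputs from $x_0=x$. A Borel Markov policy attains it.
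\end{lemma}

The proof is a backward induction using Fatou's lemma and Pr\'ekopa's theorem in the variable $w$, so it covers singular $D$. In particular, a parameter in which the constraints are jointly closed and convex can be treated as an additional constant state. All selections made below are from maps with closed graph or are minimizers of lower semicontinuous functions. We choose them Borel measurable \cite[Ch.~14]{RW}.

Write $p^*_{N,\mathbb P}(x)$ for the optimal probability that $x_0,\dots,x_N\in\mathbb P$ when $x_0=x$.

\begin{definition}[$N$-step $\epsilon$-PCIS \cite{Gao}]
A Borel set $\mathbb P$ is an $N$-step $\epsilon$-PCIS if, from every $x_0\in\mathbb P$, some Markov policy achieves $\Pr\{x_0,\dots,x_N\in\mathbb P\}\ge\epsilon$.
\end{definition}

\begin{lemma}\label{lem:hull}
Let $\mathbb P\subseteq\Q$ have closed convex hull $\hat{\mathbb P}$. If $p^*_{N,\hat{\mathbb P}}\ge\epsilon$ on $\mathbb P$, then $\hat{\mathbb P}$ is an $N$-step $\epsilon$-PCIS.
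\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dp}, the set $\{p^*_{N,\hat{\mathbb P}}\ge\epsilon\}$ is closed and convex. It contains $\mathbb P$, and hence $\hat{\mathbb P}$.
\end{proof}

Applying Lemma~\ref{lem:hull} to the union of all $N$-step $\epsilon$-PCISs in $\Q$ shows that there is a largest one. We denote it by $\mathbb P_{N,\epsilon}(\sigma)$. It is compact and convex, and it may be empty.

\begin{definition}[RCIS of radius $\rho$]
A set $\mathbb S$ is an RCIS of radius $\rho\ge0$ if every $x\in\mathbb S$ admits $u\in\U$ with $Ax+Bu+\rho D\B\subseteq\mathbb S$.
\end{definition}

This property is preserved by unions and closed convex hulls. So $\Q$ contains a largest such set $\mathbb S(\rho)$, again compact, convex and possibly empty. Methods for approximating it are given in \cite{Blanchini,Rungger}.

\begin{definition}[Failure rate]
Let $p_T=\max_{x\in\Q}p^*_{T,\Q}(x)$. The failure rate is $g(\sigma)=\lim_{T\to\infty}T^{-1}\log(1/p_T)\in[0,\infty]$.
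\end{definition}

Since $p_{T+T'}\le p_Tp_{T'}$, Fekete's lemma shows that the limit exists and that
\begin{equation}\label{fekete}
p_T\ge e^{-g(\sigma)T}\quad\text{for all }T\ge1.
\end{equation}

\section{Existence of Finite-Horizon $\epsilon$-PCIS}\label{sec:results}
Fix $N\ge1$ and $1/2\le\epsilon<1$, and write
\[
t=\Phi^{-1}(\epsilon),\qquad M=\frac{N}{1-\epsilon}.
\]

\subsection{Necessary conditions}
\begin{proposition}\label{prop:nec}
We have $\mathbb P_{N,\epsilon}(\sigma)\subseteq\mathbb S(\sigma t)$. If $\mathbb P_{N,\epsilon}(\sigma)\neq\emptyset$, then $g(\sigma)\le N^{-1}\log(1/\epsilon)$.
\end{proposition}
\begin{proof}
Let $x\in\mathbb P=\mathbb P_{N,\epsilon}(\sigma)$. For some $u\in\U$, the closed convex set $\{w: Ax+Bu+\sigma Dw\in\mathbb P\}$ has measure at least $\epsilon$. If it missed a point of $t\B$, strict separation would place it in a half-space of measure less than $\Phi(t)=\epsilon$. Hence $\mathbb P$ is an RCIS of radius $\sigma t$. If $\mathbb P\neq\emptyset$, repeating an optimal $N$-step policy gives $p_{jN}\ge\epsilon^j$ for every $j$.
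\end{proof}

\subsection{Sufficient conditions}
\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{rate}
g(\sigma_0)\le N^{-1}\log(1/\epsilon)
\end{equation}
for some $\sigma_0>0$. Choose $(K,r)$ in either of two ways:
\begin{itemize}
\item[(a)] for any $0<\eta\le1/2$, let $K=1+\eta$ and $r=t+C_2\sqrt{\log(n\log(2N/\eta))}$;
\item[(b)] if $M\ge n$, let $K=C_1$ and $r=t+C_2\sqrt{\log\log(8M)}$.
\end{itemize}
Then there is $x^\circ\in\Q$ such that, for every $\sigma>0$ with $\alpha=K\sigma/\sigma_0<1$,
\begin{equation}\label{sandwich}
\alpha x^\circ+(1-\alpha)\,\mathbb S\Big(\frac{\sigma r}{1-\alpha}\Big)\ \subseteq\ \mathbb P_{N,\epsilon}(\sigma)\ \subseteq\ \mathbb S(\sigma t).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:construction}.
\end{proof}

\subsection{The critical noise level}
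With $\sup\emptyset=0$, define
\begin{align*}
\sigma^*&=\sup\{\sigma>0:\mathbb P_{N,\epsilon}(\sigma)\neq\emptyset\},\\
\sigma_g&=\sup\{\sigma>0: g(\sigma)\le N^{-1}\log(1/\epsilon)\},\\
\rho^*&=\sup\{\rho>0:\mathbb S(\rho)\ne\emptyset\}.
\end{align*}

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{ass} hold and let $1/2<\epsilon<1$. For each choice of $(K,r)$ allowed in Theorem~\ref{thm:main},
\begin{equation}\label{twosided}
\max\Big\{\frac1{\sigma_g},\frac t{\rho^*}\Big\}\le\frac1{\sigma^*}\le\frac K{\sigma_g}+\frac r{\rho^*}.
\end{equation}
If $1-\epsilon\le\min\{1/3,\,N/n,\,1/\log N\}$, then
\begin{equation}\label{constant}
c\,\min\Big\{\sigma_g,\frac{\rho^*}{\Phi^{-1}(\epsilon)}\Big\}\le\sigma^*\le\min\Big\{\sigma_g,\frac{\rho^*}{\Phi^{-1}(\epsilon)}\Big\}.
\end{equation}
For all $n$, $N$ and $\epsilon\ge2/3$, (\ref{constant}) holds with $c$ replaced by $c/\sqrt{\log(n\log4N)}$.
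\end{theorem}
\begin{proof}
The first inequality in (\ref{twosided}) follows from Proposition~\ref{prop:nec}. For the second, we may assume $\sigma_g,\rho^*>0$. Take $\sigma_0$ satisfying (\ref{rate}) and $\rho>0$ with $\mathbb S(\rho)\ne\emptyset$. For $\sigma=(K/\sigma_0+r/\rho)^{-1}$ we have $\alpha<1$ and $\sigma r/(1-\alpha)=\rho$, so $\mathbb P_{N,\epsilon}(\sigma)\ne\emptyset$. Now take suprema over $\sigma_0$ and $\rho$.

Integrating the Gaussian density over $[t,t+1]$ gives
\begin{equation}\label{tail}
1-\epsilon\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}.
\end{equation}
Under the stated condition on $1-\epsilon$, we have $M\ge n$, $t\ge\Phi^{-1}(2/3)$ and $\log(8M)\le3/(1-\epsilon)$. By (\ref{tail}), choice (b) then has $r\le Ct$, which proves (\ref{constant}). The last assertion follows from choice (a) with $\eta=1/2$.
\end{proof}

\begin{remark}
Choice (a) gives $\sigma_g/(1+\eta+r\sigma_g/\rho^*)\le\sigma^*\le\sigma_g$ when $0<\sigma_g<\infty$. Thus, if $\rho^*$ is much larger than $r\sigma_g$ and $\eta$ is small, the failure rate alone determines $\sigma^*$ with small relative error.
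\end{remark}

For symmetric constraints, a stationary chance constraint is enough to verify (\ref{rate}).

\begin{corollary}\label{cor:sym}
Let $\Q=-\Q$ and $\U=-\U$. Suppose that $A+B\Gamma$ is Schur stable, and let $\Sigma=(A+B\Gamma)\Sigma(A+B\Gamma)^\top+DD^\top$. If $\xi\sim\mathcal N(0,\sigma_0^2\Sigma)$ satisfies $\Pr\{\xi\in\Q,\ \Gamma\xi\in\U\}\ge\epsilon^{1/N}$, then (\ref{rate}) holds, and (\ref{sandwich}) holds with $x^\circ=0$.
\end{corollary}
\begin{proof}
The Gaussian correlation inequality \cite{Royen} states that $\gamma(\mathbb A\cap\mathbb A')\ge\gamma(\mathbb A)\gamma(\mathbb A')$ for closed, convex, origin-symmetric sets. Apply it to the events $\{x_k\in\Q,\Gamma x_k\in\U\}$ of the stationary closed loop. This gives $p_T\ge\epsilon^{(T+1)/N}$, and hence (\ref{rate}). The sets $\mathbb S(\cdot)$ and $\mathbb P_{N,\epsilon}(\sigma)$ are symmetric and convex. Averaging (\ref{sandwich}) with its reflection therefore removes $x^\circ$.
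\end{proof}

\begin{remark}
The inner set in (\ref{sandwich}) is a subset of the largest PCIS and need not be a PCIS itself. We do not claim that the controller constructed below can be computed efficiently. The constants are large and have not been optimized, so the gain over confidence regions concerns the order of growth in $n$.
\end{remark}

\section{Construction of a PCIS}\label{sec:construction}
We superpose several copies of the system. Some copies receive the Gaussian noise minus a small correction, and one robustly controlled copy receives the sum of the corrections.

Absorb $\sigma_0$ into $D$, so that $\sigma_0=1$, and write $g=g(1)$. By (\ref{rate}),
\[
gN\le1,\qquad g\le2/M.
\]
Fix $0<\eta\le1/2$, with $\eta=1/2$ in case (b), and set
\[
\theta=\frac{\eta}{n+2},\qquad H=\big\lceil n(2n+5)\log(n+1)+n\log(180/\eta)\big\rceil .
\]

\subsection{Returning to an equilibrium}
Given $(\bar x,\bar u)\in\Q\times\U$, let $\F=(\Q-\bar x)\times(\U-\bar u)$. Put $\T_0=\{0\}$ and
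\begin{equation}\label{Tj}
\T_{j+1}=\{x:\ \exists u,v\ \text{with}\ (x,u)\in\theta\F,\ |v|\le\theta,\ Ax+Bu-Dv\in\T_j\}.
\end{equation}
These sets are compact, convex and increasing in $j$. Their points can be steered to the origin using a fraction $\theta$ of the constraints.

\begin{lemma}\label{lem:return}
For every $L\ge1$ there are $(\bar x,\bar u)\in\Q\times\U$ and $\bar w$ with
\[
\bar x=A\bar x+B\bar u+D\bar w,\qquad|\bar w|\le\sqrt2,
\]
such that the following holds. For the system $x_{k+1}=Ax_k+Bu_k+D(w_k-\bar w)$ with $x_0=0$, some policy achieves
\begin{equation}\label{success}
(x_k,u_k)\in\F\ \ (0\le k<L),\qquad x_L\in\T_{nL}
\end{equation}
with probability at least $e^{-\kappa}$, where $\kappa=gL+H$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The cost $H$ of returning does not depend on $L$ or on the dynamics. The next lemma replaces this small probability of success by certain success with corrected noise.

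\begin{lemma}\label{lem:transport}
In the setting of Lemma~\ref{lem:return}, there is a causal process with $x_0=0$ and $x_{k+1}=Ax_k+Bu_k+D(w_k-\bar w-v_k)$ that satisfies (\ref{success}) almost surely and has $\E\sum_{k<L}|v_k|^2\le4\kappa$. Moreover, for every index set $I$, the variable $\|v\|_I=(\sum_{k\in I}|v_k|^2)^{1/2}$ satisfies
\begin{equation}\label{conc}
\Pr\{\|v\|_I\ge\E\|v\|_I+s\}\le e^{-s^2/16},\qquad s\ge0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Loops with small corrections}
The corrections of Lemma~\ref{lem:transport} may be concentrated at a few times. We spread them by averaging over time shifts. Put $\phi_k=(k+1)/L$ for $0\le k<L$ and $\phi_k=(2L-1-k)/L$ for $L\le k<2L$. Then
\begin{equation}\label{unity}
\phi_k+\phi_{k+L}=1,\qquad0\le k<L.
\end{equation}

\begin{definition}
Let $0<\varrho\le1$, and use the equilibrium of Lemma~\ref{lem:return} for the given $L$. A $(\varrho,b,L)$-loop is a causal process with $x_0=0$ such that, almost surely, for $0\le k<2L$,
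\[
x_{k+1}=Ax_k+Bu_k+D(\varrho\phi_kw_k-v_k),\qquad(x_k,u_k)\in(\phi_k+\theta)\F,\qquad x_{2L}\in\T_{nL},
\]
and such that $\E\max_k|v_k|\le b$.
\end{definition}

\begin{lemma}\label{lem:loop}
A $(\varrho,b,L)$-loop exists in each of the following cases:
\begin{itemize}
\item[(a)] $L=N+H$, $\varrho=1$ and $b=6+6\sqrt{\log(8H+6)}$;
\item[(b)] $M\ge n$, $\eta=1/2$, $L=\lceil MH\rceil$, $b=6$, and $\varrho$ is a suitable absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{A guarantee from every admitted state}
A loop bounds the corrections only in expectation, and only from its initial state. A PCIS needs a bound that can be invoked again from every state that it admits. To obtain one, we give the loop a scalar memory $m_k$.

\begin{lemma}\label{lem:restart}
Suppose that a $(\varrho,b,L)$-loop exists, and let $s\ge3$. There are sets $\G_0,\dots,\G_{2L}\subset\R^n\times[0,\infty)$ and Borel rules, defined for $(x_k,m_k)\in\G_k$, that give $u_k$ from $(x_k,m_k)$ and $(e_k,m_{k+1})$ from $(x_k,m_k,w_k)$. With
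\[
x_{k+1}=Ax_k+Bu_k+D(\varrho\phi_kw_k-e_k),
\]
they have the following properties.
\begin{itemize}
\item[(i)] $(0,0)\in\G_0$. On $\G_k$ we have $(x_k,u_k)\in(\phi_k+\theta)\F$ if $k<2L$, and $x_k\in\T_{nL}$ if $k=2L$.
\item[(ii)] If $(x_{k+1},m_{k+1})\in\G_{k+1}$, then $|e_k|\le\varrho\phi_ks+b+1$.
\item[(iii)] From every point of every $\G_k$, the probability that $(x_j,m_j)\notin\G_j$ for some $k<j\le2L$ is at most $16\Lambda e^{-s^2/2}$, where $\Lambda=\log(2L(b+2))$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The outer inclusion is Proposition~\ref{prop:nec}. For the inner one, take the corresponding loop from Lemma~\ref{lem:loop}. In both cases $L\ge N$. Apply Lemma~\ref{lem:restart} with
\[
s=t+1+\sqrt{2\log(121\Lambda)}\ \ge3.
\]
By (\ref{tail}) and $48\sqrt{2\pi}<121$, the probability in (iii) is at most $(1-\epsilon)/3$. In particular, every $\G_k$ is nonempty.

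\emph{Superposition of loops.} Call the time index of a loop its age, and call its state good at age $k<2L$ if it lies in $\G_k$. From age $2L$ on, continue the loop without noise, using the inputs and corrections in (\ref{Tj}). At an age $k\ge2L$, good means $x_k\in\T_{(n+2)L-k}$. At age $(n+2)L$ the loop is at the origin, and we restart it at age $0$ with $m=0$.

A \emph{configuration} consists of a phase $0\le i<L$ and good states for $n+2$ loops of ages $i,i+L,\dots,i+(n+1)L$. Drive all loops with the same noise $w$. Let $y$ and $u^y$ be the sums of their states and of their inputs. Since $\F$ is convex, (i) and (\ref{unity}) give
\[
(y,u^y)\in(1+(n+2)\theta)\F=(1+\eta)\F.
\]
As long as all loops remain good, (ii) and (\ref{Tj}) give
\begin{equation}\label{ysys}
y^+=Ay+Bu^y+D(\varrho w-e),\qquad|e|\le\varrho s+2(b+1)+n\theta\le\varrho s+2b+3.
\end{equation}
During $N\le L$ steps, at most three loops have an age below $2L$. Hence, from every configuration, all loops remain good for $N$ steps with probability at least $\epsilon$.

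\emph{The robust copy.} Put
\[
K=\frac{1+\eta}{\varrho},\qquad r_0=s+\frac{2b+6}{\varrho},\qquad\alpha=K\sigma<1,\qquad\mathbb S=\mathbb S\Big(\frac{\sigma r_0}{1-\alpha}\Big).
\]
For $z\in\mathbb S$, let $u^z$ be an input that witnesses robust invariance. For a configuration and a point $z\in\mathbb S$, set
\begin{equation}\label{repr}
x=\alpha\Big(\bar x+\frac y{1+\eta}\Big)+(1-\alpha)z,\qquad u=\alpha\Big(\bar u+\frac{u^y}{1+\eta}\Big)+(1-\alpha)u^z .
\end{equation}
Then $x\in\Q$ and $u\in\U$. The identity $\alpha/(1+\eta)=\sigma/\varrho$, the equilibrium equation and (\ref{ysys}) give
\[
Ax+Bu+\sigma Dw=\alpha\Big(\bar x+\frac{y^+}{1+\eta}\Big)+(1-\alpha)z^+,\qquad
z^+=Az+Bu^z+\frac{\sigma D\big(e-(1+\eta)\bar w\big)}{\varrho(1-\alpha)} .
\]
If all loops remain good, then $|e-(1+\eta)\bar w|\le\varrho r_0$, and so $z^+\in\mathbb S$.

Let $\mathbb P$ be the set of all points $x$ in (\ref{repr}). From any of them, fix one representation and apply the above inputs, switching to any admissible input if a loop ceases to be good. This causal controller keeps the state in $\mathbb P$ for $N$ steps with probability at least $\epsilon$. Lemmas~\ref{lem:dp} and~\ref{lem:hull} give $\mathbb P\subseteq\mathbb P_{N,\epsilon}(\sigma)$. Fixing one configuration and taking $x^\circ=\bar x+y/(1+\eta)$ proves (\ref{sandwich}) with $r_0$ in place of $r$.

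\emph{The constants.} We have $H\le Cn^3\log(2/\eta)$. In case (a), both $b^2$ and $\log(121\Lambda)$ are therefore at most $C\log(n\log(2N/\eta))$. In case (b), $b$, $\varrho$ and $K=C_1$ are absolute constants, and $\Lambda\le C\log M$. So $r_0\le r$ if $C_2$ is large enough. Since $\mathbb S(\rho)$ decreases in $\rho$, the theorem follows. \qed

\section{Examples}\label{sec:examples}
Let $A=aI$ with $0\le a<1$, $B=0$, $\U=\{0\}$, $D=I$ and $\Q=\B$. A nonempty bounded set that is robustly invariant for a disturbance set $\mathbb W$ has diameter at least $\operatorname{diam}(\mathbb W)/(1-a)$. Also, $\B$ is an RCIS of radius $1-a$. Hence $\rho^*=1-a$.

We have $\Pr\{|w|>\sqrt n+\sqrt{2\log M}\}\le1/M$ and $1-1/M\ge\epsilon^{1/N}$. Corollary~\ref{cor:sym} therefore gives
\begin{equation}\label{exrate}
\sigma_g\ge\frac{\sqrt{1-a^2}}{\sqrt n+\sqrt{2\log M}} .
\end{equation}

\subsection{Example 1: Both conditions are needed}
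Fix $\epsilon>1/2$. For $a=0$ we have $\rho^*=1$, while $g(\sigma)=-\log\gamma(\B/\sigma)$ gives $\sigma^*\le\sigma_g\le C/\sqrt n$. Thus the robust condition alone does not determine $\sigma^*$.

Now fix $n$ and $N$ and let $a\to1$. Then $\sigma^*\le(1-a)/t$, so $\sigma^*/\sigma_g\to0$ by (\ref{exrate}). In this case the system can fail very rarely and still have no PCIS, because the drift is too weak to protect the boundary of any candidate set.

\subsection{Example 2: Comparison with confidence regions}
Let $n\ge3$, $N=n$ and $a=\epsilon=1-1/n$. Then $t$ has order $\sqrt{\log n}$, $\rho^*=1/n$ and $\sigma_g\ge c/n$. By (\ref{constant}), $\sigma^*$ has order $1/(n\sqrt{\log n})$.

Every region of Gaussian measure at least $1/2$ has diameter at least $c\sqrt n$. An RCIS for a confidence region of $\sigma w$ can therefore exist in $\Q$ only if $\sigma\le Cn^{-3/2}$. Whatever the shape of the region, that construction loses a factor of order at least $\sqrt{n/\log n}$.

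\section{Conclusion}\label{sec:conclusion}
For linear Gaussian systems with compact convex constraints, we showed that the existence of a finite-horizon PCIS is governed by the long-run failure rate and by robust invariance for a ball of radius $\Phi^{-1}(\epsilon)$. The horizon enters the resulting formula only through the failure rate. The formula gives the critical noise level within an absolute constant when $1-\epsilon\le\min\{1/3,N/n,1/\log N\}$, and within $O(\sqrt{\log(n\log4N)})$ for every $\epsilon\ge2/3$.

We do not know whether an absolute constant suffices for all $n$, $N$ and $\epsilon\ge2/3$. Extending the result to log-concave noise is another open direction.

\section*{Appendix A. Proof of Lemma~\ref{lem:return}}
We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

\emph{Step 1: a stationary block.} For $T>L$, take an initial state and a policy attaining $p_T$. Let $\nu$ be the law of the noise conditioned on $x_0,\dots,x_T\in\Q$. Put
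\[
\kappa_k=\E_\nu\,\KL\big(\nu(dw_k\mid w_0,\dots,w_{k-1})\,\|\,\gamma\big).
\]
By the chain rule and (\ref{fekete}), $\sum_k\kappa_k=\log(1/p_T)\le gT$. The entropy inequality $\E_{\nu'}f\le\KL(\nu'\|\gamma)+\log\E_\gamma e^f$, applied to linear functions and to $|w|^2/4$, gives
\begin{equation}\label{moments}
|\E_\nu w_k|^2\le2\kappa_k,\qquad\E_\nu|w_k|^2\le4\kappa_k+2n\log2 .
\end{equation}

Choose a time $i$ uniformly from $\{0,\dots,T-L\}$, independently of the noise. Let $\mu_T$ be the law of the states, inputs and noise vectors in the $L$ steps starting at $i$, reindexed from $0$. By (\ref{moments}) and compactness, a subsequence of $\mu_T$ converges weakly, together with its first moments, to a law $\mu$. Limits in $T$ below are along this subsequence.

Under $\mu$, the block satisfies the dynamics and the constraints. Shifting $i$ by at most $L$ changes its law by $o(1)$ in total variation. Hence $x_0,\dots,x_L$ have a common law under $\mu$, and so do the triples $(x_k,u_k,w_k)$ for $k<L$. Let $(\bar x,\bar u,\bar w)$ be the mean of these triples. It satisfies the equilibrium equation. Since $g\le1$, (\ref{moments}) gives $|\bar w|^2\le2$ and $\E_\mu|w_k|^2\le6n$.

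\emph{Step 2: errors that can be removed.} For a bounded random vector $\xi$ under $\mu$, let
\[
\K(\xi)=\{\E_\mu[\omega\xi]:\ \omega\text{ is a scalar random variable with }|\omega|\le1\}.
\]
This set is compact, convex and symmetric, with support function $a\mapsto\E_\mu|a^\top\xi|$. Put $X=x_0-\bar x$ and $Y=x_L-\bar x$. Write $\K=\K(X)=\K(Y)$ and $\mathbb M=\K((X,Y))$.

For $|\omega|\le1$, the sequence $\frac12\E_\mu[\omega\,(x_k-\bar x,u_k-\bar u,w_k-\bar w)]$ solves the linear dynamics. Its state and input are the means of $x_k-\bar x$ and $u_k-\bar u$ under the probability density $1+(\omega-\E_\mu\omega)/2$, so they lie in $\F$. Its disturbance has norm at most $\frac12\sqrt{6n}\le2n$. After scaling, we obtain the following fact.
\begin{itemize}
\item[($*$)] Every pair in $\frac{\theta}{4n}\mathbb M$ is joined by an $L$-step trajectory in $\theta\F$ whose disturbances have norm at most $\theta$.
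\end{itemize}

By Auerbach's lemma and the Hahn--Banach theorem, there is a projection $\Pi$ of $L^1(\mu)$ onto the span of the coordinates of $X$ with $\|\Pi\|\le n$. Apply it to each coordinate of $Y$. The vectors $X$, $Y$ and $\Pi Y$ lie almost surely in $\operatorname{span}\K$. Thus $\Pi Y=\Psi X$ for a matrix $\Psi$ that preserves this subspace and vanishes on its orthogonal complement. Put $\xi=Y-\Psi X$. Comparing support functions gives
\[
\Psi\K\subseteq n\K,\qquad\K(\xi)\subseteq(n+1)\K.
\]
In particular, the eigenvalues of $\Psi$ have modulus at most $n$.

Let $y\in\K$ and $e\in\K(\xi)$. For $a,a'\in\R^n$ and $f=a^\top X+a'^\top Y$, we have
\[
a^\top y+a'^\top(\Psi y+e)\le\|\Pi f\|_1+\|f-\Pi f\|_1\le(2n+1)\|f\|_1 .
\]
Therefore
\begin{equation}\label{pairs}
(y,\Psi y+e)\in(2n+1)\mathbb M.
\end{equation}

Let $z^n+c_1z^{n-1}+\dots+c_n$ be the characteristic polynomial of $\Psi$, so that $1+\sum_j|c_j|\le(n+1)^n$. Given $y_0\in\K(\xi)$, define $y_j=\Psi y_{j-1}+c_jy_0$. The Cayley--Hamilton theorem gives $y_n=0$. Every $y_j$ lies in $(n+1)^{2n+1}\K$. By (\ref{pairs}), every pair $(y_{j-1},y_j)$ lies in $(2n+1)(n+1)^{2n+1}\mathbb M$. Concatenating the $n$ trajectories supplied by ($*$) shows that
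\begin{equation}\label{removable}
\delta\,\K(\xi)\subseteq\T_{nL},\qquad\delta=\frac{\theta}{4n(2n+1)(n+1)^{2n+1}} .
\end{equation}

\emph{Step 3: the cost of prescribing the endpoint.} Take an Auerbach basis of $\operatorname{span}\K(\xi)$ for the norm with unit ball $\K(\xi)$. Complete it to a basis $d_1,\dots,d_n$ of $\R^n$ by vectors of length $\tau>0$. The coordinates of $\xi$ in this basis satisfy $\E_\mu|\xi_l|\le1$; the added coordinates vanish almost surely. Put $h=\delta/n$ and $\mathbb C=\{\sum_la_ld_l:|a_l|\le h/2\}$. By (\ref{removable}),
\begin{equation}\label{cell}
2\mathbb C\subseteq\T_{nL}+\tau\B.
\end{equation}

Regard $\xi=x_L-\bar x-\Psi(x_0-\bar x)$ as a function of the block, also under $\mu_T$. Let $J_l=\lfloor\xi_l/h+1/2\rfloor$ and
\[
y(x,j)=\bar x+\Psi(x-\bar x)+h\sum_lj_ld_l,\qquad j\in\mathbb Z^n.
\]
Then $x_L\in y(x_0,J)+\mathbb C$. Let $\pi$ be the probability on $\mathbb Z^n$ proportional to $\exp(-h\sum_l|j_l|)$. Its normalizing constant is at most $(3/h)^n$, and $h|J_l|\le|\xi_l|+1$. Since $3/h\le24(n+1)^{2n+5}/\eta$,
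\begin{equation}\label{code}
\limsup_T\E_{\mu_T}[-\log\pi(J)]\le n\log(3/h)+2n\le H .
\end{equation}

Let $\beta(x,y)$ be the optimal probability, from $x$, of staying in $\Q$ for $L$ steps and ending in $y+\mathbb C$. By Lemma~\ref{lem:dp}, $-\log\beta$ is jointly convex and lower semicontinuous.

Condition on the starting time $i$ and on the noise before it, and let $\nu'$ be the conditional law of the noise in the block. Let $\Omega_j$ be the set of block noises for which the given policy stays in $\Q$ and produces $J=j$. These sets are disjoint and together have full $\nu'$-measure. Also $\gamma(\Omega_j)\le\beta(x_0,y(x_0,j))$. The data processing inequality and the nonnegativity of relative entropy give
\[
\KL(\nu'\|\gamma)\ge\sum_j\nu'(\Omega_j)\log\frac{\nu'(\Omega_j)}{\gamma(\Omega_j)}\ge\sum_j\nu'(\Omega_j)\log\frac{\pi(j)}{\beta(x_0,y(x_0,j))}.
\]
By the chain rule, the left side has mean at most $gLT/(T-L+1)$. Taking means, and using (\ref{code}) and Jensen's inequality, yields
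\[
-\log\beta\big(\E_{\mu_T}x_0,\ \E_{\mu_T}y(x_0,J)\big)\le gL+H+o(1).
\]
Now $\E_{\mu_T}y(x_0,J)+\mathbb C\subseteq\E_{\mu_T}x_L+2\mathbb C$, and both $\E_{\mu_T}x_0$ and $\E_{\mu_T}x_L$ tend to $\bar x$. By (\ref{cell}), for large $T$ the set $\bar x+\T_{nL}+2\tau\B$ can be reached safely from $\E_{\mu_T}x_0$ with probability at least $e^{-\kappa-o(1)}$. By Lemma~\ref{lem:dp}, the optimal probability is upper semicontinuous in the initial state and in $\tau$. Let $T\to\infty$ and then $\tau\to0$. Subtracting $(\bar x,\bar u)$ gives (\ref{success}). \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:transport}}
List the scalar noise coordinates in time order as $w\in\R^{nL}$. Call a Borel map $S:\R^{nL}\to\R^{nL}$ \emph{triangular} if its $i$th coordinate depends only on the first $i$ variables and is nondecreasing in the $i$th. Define, almost everywhere,
\[
J_S(w)=e^{(|w|^2-|S(w)|^2)/2}\prod_i\partial_iS_i(w).
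\]
We use the following facts \cite{BKM}. Every probability measure $f\,d\gamma$ is the image of $\gamma$ under a triangular map $S$. This map is unique up to null sets and satisfies the change of variables formula $f(S)J_S=1$ almost everywhere.

For a nondecreasing $\psi:\R\to\R$ and a Borel function $f\ge0$, we have $\int f(\psi)\psi'\le\int f$. Applying this in each coordinate shows that
\begin{equation}\label{subst}
\E[f(S)J_S]\le\E f
\end{equation}
for every triangular map, in any dimension. In particular, $\E J_S\le1$. For two triangular maps, the parallelogram identity and the arithmetic--geometric mean inequality give
\begin{equation}\label{mid}
J_{(S+S')/2}\ge\sqrt{J_SJ_{S'}}\;e^{|S-S'|^2/8}.
\end{equation}

Let $p\ge e^{-\kappa}$ be the \emph{optimal} probability of (\ref{success}), and let $V_k$ be the associated value functions. Call $S$ \emph{successful} if some causal input achieves (\ref{success}) almost surely when the system is driven by $S(w)$ in place of $w$. We claim that
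\begin{equation}\label{opt}
\E J_S\le p\quad\text{for every successful triangular map }S.
\end{equation}
Indeed, let $J^{(k)}$ be the part of the product $J_S$ belonging to the first $k$ noise vectors. Apply (\ref{subst}) conditionally to the next noise vector, and use the recursion for $V_k$. This shows that $V_k(x_k)J^{(k)}$ is a supermartingale. It starts at $p$ and ends at $J_S$, which proves the claim. By averaging inputs, the midpoint of two successful maps is successful.

Let $S$ be the triangular map sending $\gamma$ to $\gamma$ conditioned on the success of an optimal policy. Feeding $S(w)$ to that policy shows that $S$ is successful. Also $J_S=p$. Define $v(w)=w-S(w)$, which gives a causal process satisfying (\ref{success}). Inequality (\ref{mid}) with $S'=\mathrm{id}$ gives $\E e^{|v|^2/8}\le p^{-1/2}$. Hence $\E|v|^2\le4\kappa$.

To prove (\ref{conc}), let $\Omega$ be a Borel set with $a=\gamma(\Omega)>0$. Let $R$ be the triangular map sending $\gamma$ to $\gamma(\cdot\mid\Omega)$. The preceding argument gives $\E|R-\mathrm{id}|^2\le4\log(1/a)$. The map $S\circ R$ is triangular and successful. Its image measure has density at most $1/(pa)$, so $J_{S\circ R}\ge pa$. Applying (\ref{mid}) and (\ref{opt}) to the midpoint of $S$ and $S\circ R$ gives
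\[
p\ge p\sqrt a\;\E e^{|S\circ R-S|^2/8}.
\]
The factor $p$ cancels, and thus $\E|S\circ R-S|^2\le4\log(1/a)$. Combining the two estimates,
\[
\E|v\circ R-v|\le4\sqrt{\log(1/a)}.
\]
Take $\Omega=\{\|v\|_I\ge\E\|v\|_I+s\}$, which we may assume has positive measure. Since $R(w)\in\Omega$ almost surely,
\[
s\le\E\|v\circ R\|_I-\E\|v\|_I\le4\sqrt{\log(1/a)}.
\]
This is (\ref{conc}). \qed

\section*{Appendix C. Proof of Lemma~\ref{lem:loop}}
For $0\le i<L$, define copy $i$ as follows. It rests at the origin until time $i$. It then runs the process of Lemma~\ref{lem:transport} on $w_i,\dots,w_{i+L-1}$, with corrections $v^{(i)}_0,\dots,v^{(i)}_{L-1}$. After that it follows (\ref{Tj}) without noise, and so remains in $\T_{nL}$. Set $v^{(i)}_j=0$ for all other $j$.

Exactly $L\phi_k$ copies receive noise at time $k$. The average of the $L$ copies therefore satisfies the dynamics and constraints of a loop with $\varrho=1$. Its correction differs from
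\[
\bar v_k=\frac1L\sum_iv^{(i)}_{k-i}
\]
by at most $|\bar w|+\theta\le2$.

\emph{Case (a).} Here $\kappa\le2L$ and $\kappa\le2H+1$. Partition $\{0,\dots,2L-1\}$ into at most $2\kappa+1$ intervals $I$ of length at most $\ell=\lceil L/\kappa\rceil$. For $k\in I$,
\[
|\bar v_k|\le Y_I:=\frac1L\sum_i\|v^{(i)}\|_{I-i}.
\]
All $v^{(i)}$ have the same law, and each index belongs to $I-i$ for at most $\ell$ values of $i$. Hence $(\E Y_I)^2\le4\kappa\ell/L\le12$.

Integrating (\ref{conc}) gives $\E\exp((\|v\|_{I'}-\E\|v\|_{I'})_+^2/32)\le2$ for every $I'$. By convexity, also $\E\exp((Y_I-\E Y_I)_+^2/32)\le2$. Summing over $I$ and applying Jensen's inequality yields
\[
\E\max_k|\bar v_k|\le\sqrt{12}+\sqrt{32\log(4\kappa+2)}\le b-2 .
\]

\emph{Case (b).} Here $\E|\bar v_k|^2\le4\kappa/L=4(g+H/L)\le12/M$. Since $H\le CM^3$ and $M\ge2$, there is an absolute constant $q\ge2$ with $2L\le M^{q/2}$. Put $\varrho=(q-1)^{-1/2}$. Replace every state, input and correction $f(w)$ of the averaged process by
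\[
(\mathcal O f)(w)=\int f\big(\varrho w+\sqrt{1-\varrho^2}\,w'\big)\,d\gamma(w').
\]
This preserves causality and the convex constraints, and it changes the noise term to $\varrho\phi_kw_k$. Nelson's inequality \cite{Nelson} states that $\|\mathcal Of\|_{L^q(\gamma)}\le\|f\|_{L^2(\gamma)}$. Applying it to $|\bar v_k|$ gives
\[
\E\max_k|\mathcal O\bar v_k|\le(2L)^{1/q}\sqrt{12/M}\le\sqrt{12}\le b-2 .
\]
This completes the proof. \qed

\section*{Appendix D. Proof of Lemma~\ref{lem:restart}}
We first prove a one-step estimate. It bounds the probability of losing half of a gap $G$ by the expected gain in its logarithm.

\begin{lemma}\label{lem:step}
Let $f:\R^n\to\R$ be convex and Lipschitz with $\E f(w)=0$. Let $s\ge3$ and $X=\min_{|a|\le s}f(w-a)$. For every $G>0$,
\[
\Pr\{X>G/2\}\le16e^{-s^2/2}\,\E\Delta,\qquad
\Delta=\begin{cases}\log(1-X/G),&X\le G/2,\\0,&X>G/2.\end{cases}
\]
\end{lemma}
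\begin{proof}
Let $\psi(y)$ be the $\Phi(y)$-quantile of $f(w)$. Then $f(w)$ has the law of $\psi(\zeta)$, where $\zeta$ is a scalar standard Gaussian. Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of closed convex sets. Applied to the sublevel sets of $f$, it shows that $\psi$ is convex. Hence $\psi(0)\le\E\psi(\zeta)=0$.

The Gaussian isoperimetric inequality \cite{Borell} states that $\gamma(\mathbb A+s\B)\ge\Phi(\Phi^{-1}(\gamma(\mathbb A))+s)$. Applied to the same sublevel sets, it shows that $X$ is stochastically dominated by $\psi(\zeta-s)$.

Put $\delta=e^{-s^2/2}$ and $\lambda=-\psi(-s)\ge0$. Then $\Pr\{X\le-\lambda\}\ge1/2$ and $\Pr\{X>0\}\le\delta$. Monotonicity gives $\psi(y)\ge-\lambda$ for $y\ge-s$. Convexity and $\psi(0)\le0$ give $\psi(y)\ge-\lambda|y|/s$ for $y\le-s$. Therefore
\[
\E\psi(\zeta)_+=\E\psi(\zeta)_-\le2\lambda.
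\]
The function $\psi_+$ vanishes for $y\le0$. For $y>0$, the Gaussian density at $y+s$ is at most $\delta$ times its value at $y$. So $\E X_+\le2\delta\lambda$.

With $\chi=\min\{1,\lambda/G\}$, these bounds give $\E\min\{X_+/G,1\}\le2\delta\chi$. Hence $\Pr\{X>G/2\}\le4\delta\chi$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$ and $\delta<1/50$,
\[
\E\Delta\ge\tfrac12\log(1+\chi)-4\delta\chi\ge\chi/4 .
\]
The last two inequalities prove the lemma.
\end{proof}

\emph{Proof of Lemma~\ref{lem:restart}:} For $m\ge0$, let $W_{2L}(x,m)=m$ if $x\in\T_{nL}$, and $W_{2L}(x,m)=\infty$ otherwise. Define recursively
\begin{align}
\tilde W_{k+1}(z,m)&=\min_vW_{k+1}(z-Dv,\max\{m,|v|\}),\label{Wt}\\
W_k(x,m)&=\min_{u:\,(x,u)\in(\phi_k+\theta)\F}\E\,\tilde W_{k+1}(Ax+Bu+\varrho\phi_kDw,m),\label{W}
\end{align}
with $\min\emptyset=\infty$. By backward induction, these functions are convex and lower semicontinuous, and
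\[
m\le W_k(x,m)\le W_k(x,m+d)\le W_k(x,m)+d\qquad(d\ge0).
\]
The first inequality makes (\ref{Wt}) coercive in $v$. Together with Fatou's lemma and the compactness of $\F$, this gives the semicontinuity and the attainment of all finite minima. A change of $w$ can be compensated by a change of $v$. So the integrand in (\ref{W}) is either identically infinite or a convex $1$-Lipschitz function of $w$.

Along the given loop, $W_k(x_k,\max_{j<k}|v_j|)$ is a submartingale with final value $\max_j|v_j|$. Hence $W_0(0,0)\le b$. Define
\[
\G_k=\{(x,m):W_k(x,m)\le b+k/(2L)\}.
\]

The rules are as follows. Choose $u_k$ optimally in (\ref{W}). After observing $w_k$, choose $a_k\in s\B$ to minimize
\[
\tilde W_{k+1}\big(Ax_k+Bu_k+\varrho\phi_kD(w_k-a_k),m_k\big),
\]
and choose the corresponding optimal $v_k$ in (\ref{Wt}). Set $e_k=\varrho\phi_ka_k+v_k$ and $m_{k+1}=\max\{m_k,|v_k|\}$. Property (i) holds because $W_0(0,0)\le b$ and $W_k$ is finite on $\G_k$. Property (ii) follows from $|v_k|\le m_{k+1}\le W_{k+1}\le b+1$.

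For (iii), start at any point of any $\G_{k_0}$, and put
\[
X_k=W_{k+1}(x_{k+1},m_{k+1})-W_k(x_k,m_k),\qquad G_k=b+\frac{k+1}{2L}-W_k(x_k,m_k).
\]
The state lies in $\G_k$ exactly when $G_k\ge1/(2L)$. Also $G_k\le b+2$ and $G_{k+1}=G_k-X_k+1/(2L)$.

Let $\tau$ be the first $k\ge k_0$ with $X_k>G_k/2$, and put $\tau=\infty$ if there is none. The state lies in $\G_k$ at all times $k\le\tau$, so it suffices to bound $\Pr\{\tau<\infty\}$.

On $\{\tau\ge k\}$, conditionally on the past, $X_k$ has the form required in Lemma~\ref{lem:step}. Let $\Delta_k$ be the corresponding variable for $G=G_k$. For $k<\tau$ we have $G_{k+1}\ge G_ke^{\Delta_k}$, while $\Delta_\tau=0$. Thus, on every path,
\[
\sum_{k=k_0}^{2L-1}\mathbf 1_{\{\tau\ge k\}}\Delta_k\le\log\big(2L(b+2)\big)=\Lambda.
\]
Applying Lemma~\ref{lem:step} at each step gives
\[
\Pr\{\tau<\infty\}\le16e^{-s^2/2}\,\E\sum_{k=k_0}^{2L-1}\mathbf 1_{\{\tau\ge k\}}\Delta_k\le16\Lambda e^{-s^2/2}.
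\]
This proves (iii). \qed

\end{document}
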